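\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\hc}{\hat\chi}
\DeclareMathOperator{\Grass}{Grass}
\DeclareMathOperator{\rowsp}{rowsp}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\fpr}{fpr}

\title{The Galois Group of the Pole Placement Map\\ of a Non-degenerate System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
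\maketitle

\begin{abstract}
For a generic complex system with $m$ inputs, $p$ outputs and McMillan degree $mp$, the Galois group of the static pole placement problem is known to be the symmetric group on the $d(m,p)$ feedback laws. We study this problem for every non-degenerate system with $m,p\geq2$.

We determine all factorizations of the pole placement map, provided that it is separable. Separability holds in characteristic zero, in characteristics not dividing $d(m,p)$, and in all characteristics when $\min\{m,p\}=2$. Suppose further that the McMillan degree is $mp$, that $mp$ is sufficiently large, and that the characteristic is zero or larger than $mp$. Using the classification of finite simple groups, we show that the Galois group is alternating or symmetric unless the system is symmetric, in which case we determine it up to index four. Under the same hypotheses, over a large finite field, the proportion of assignable polynomials is close to $1-e^{-1}$, or to $1-e^{-1/2}$ for a symmetric system.
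\end{abstract}

\section{Introduction}\label{sec:1}

Consider a minimal linear system
\[
x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)
\]
over a field $\F$, with $m$ inputs, $p$ outputs and $n$ states. Throughout we assume $m,p\geq2$. The feedback $u=Ky$ produces the characteristic polynomial
\[
\chi(K)=\det(sI-A-BKC).
\]
To place the poles is to solve $\chi(K)=\phi$ for a prescribed monic $\phi$ of degree $n$.

Write the transfer function in left coprime form $G(s)=D^{-1}(s)N(s)$. The system is \emph{non-degenerate} if
\[
\det\begin{bmatrix}K_1&K_2\\ N(s)&D(s)\end{bmatrix}
\]
is a non-zero polynomial for every $[K_1\ K_2]$ of rank $m$ over the algebraic closure $\bar\F$. This determinant then defines a finite morphism
\[
\hc:\ X=\Grass(m,\bar\F^{m+p})\longrightarrow\PP^n .
\]
The preimage of the monic polynomials of degree $n$ is the cell of all $\rowsp[I\ K]$, and there $\hc$ agrees with $\chi$. The starting point of the geometric theory is due to Brockett and Byrnes~\cite{br81}.

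\begin{theorem}\label{BB}
Over $\mathbb C$, a generic system with $n\geq mp$ is non-degenerate. For a non-degenerate system with $n=mp$, the map $\hc$ is onto and has degree
\begin{equation}\label{hook}
d=d(m,p)=\frac{(mp)!}{\prod_{i=1}^p\prod_{j=1}^m(i+j-1)} .
\end{equation}
\end{theorem}

Gorla and Rosenthal~\cite{gr09} took up this result in positive characteristic. They constructed non-degenerate systems over every algebraically closed field. They also showed that for $m=p=2$ and $n=4$, no non-degenerate system over the binary field has a surjective map $\hc$ on rational points.

Whether the $d$ feedback laws can be computed by radicals, and how often one of them is defined over a given finite field, are questions about the Galois group of $\hc$. For a generic complex system this group is $S_d$; see~\cite{bs82,by89}. For the Wronski map, which comes from the osculating normal curve, there are results obtained from its special combinatorics~\cite{pu10,lr25}. These results do not cover an arbitrary given system. This matters over a finite field, where no system has transcendental coefficients. We show that, in the range specified below, there is only one kind of exceptional system.

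\begin{definition}
A system is \emph{symmetric} if $m=p$ and there is a symplectic form on $\bar\F^{2m}$ for which all the spaces $U_s=\rowsp[N(s)\ D(s)]$ are Lagrangian. We then write $\sigma$ for the involution $x\mapsto x^\perp$ of $X$.
\end{definition}

In suitable coordinates on $\bar\F^{2m}$ this says that $G(s)=G(s)^T$, and $\sigma$ is the transposition $K\mapsto K^T$. Since $\det(I-GK)=\det(I-GK^T)$, a symmetric system satisfies $\hc\sigma=\hc$.

\begin{theorem}\label{main1}
Let $\F$ be algebraically closed. Consider a non-degenerate system for which $\hc$ is separable over its image. This is automatic if the characteristic is zero or does not divide $d$, and also if $\min\{m,p\}=2$.
\begin{enumerate}
\item Suppose that the full size minors of $[N\ D]$ span a space of dimension greater than $mp+1$. Then $\hc$ is birational onto its image if the system is not symmetric, and has degree two onto its image if it is.
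\item Suppose that $n=mp$. If the system is not symmetric, no field lies strictly between $\F(\PP^n)$ and $\F(X)$. If it is symmetric, the only possible such field is the fixed field of $\sigma$. For $m+p\geq6$ the Galois group of $\hc$ is not solvable.
\end{enumerate}
\end{theorem}

Huang, Sottile and Zelenko~\cite{hsz17} asked which non-surjective projections of a complex Grassmannian have degree greater than one. They proved that an automorphism preserving the fibers must be a Lagrangian involution, which settles degree two. The proof of part~1 applies to all finite linear projections of $X$, and it shows that no higher degree occurs.

Our main result is the following.

\begin{theorem}\label{main2}
There is an absolute constant $n_0$ with the following property. Let $\F$ be algebraically closed of characteristic zero or larger than $mp$. Let $\GG$ be the Galois group of $\hc$ for any non-degenerate system over $\F$ with $n=mp\geq n_0$.
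\begin{enumerate}
\item If the system is not symmetric, then $\GG=A_d$ or $\GG=S_d$.
\item If it is symmetric, then $\GG$ is a subgroup of $S_2\wr S_{d/2}$ containing the commutator subgroup, which has index four.
\end{enumerate}
\end{theorem}

The proof uses the classification of finite simple groups, and we have not computed $n_0$. As a consequence one can say how far from onto the pole placement map is over a finite field.

\begin{theorem}\label{main3}
Let $\F$ be a finite field of characteristic larger than $mp$, and consider a non-degenerate system over $\F$ with $n=mp\geq n_0$. Put $\lambda=1/2$ if the system is symmetric and $\lambda=1$ otherwise. The proportion $P$ of monic polynomials of degree $n$ over $\F$ that are of the form $\chi(K)$ with $K\in\F^{m\times p}$ satisfies
\[
\bigl|P-(1-e^{-\lambda})\bigr|\leq\frac1{(\lfloor d/2\rfloor-2)!}+O\bigl(|\F|^{-1/2}\bigr).
\]
The implied constant depends only on $m$ and $p$.
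\end{theorem}

Section~\ref{sec:2} proves Theorem~\ref{main1}. Its central step adapts an idea of Hwang and Mok~\cite{hm99}, who used trivial summands of normal bundles to study maps from homogeneous spaces onto complex manifolds. Here the target may be singular and the characteristic is arbitrary. Section~\ref{sec:3} proves Theorems~\ref{main2} and~\ref{main3}. For a special system we cannot assume that the branching is simple, so we have no transposition to start from. Instead, the lines in $X$ give an inequality for fixed point ratios, which we combine with the prime factorization of $d$. The use of fixed point ratios together with the Riemann--Hurwitz formula goes back to Guralnick and Thompson~\cite{gt90}.

\section{Lines in the Grassmannian and a proof of Theorem~\ref{main1}}\label{sec:2}

In this section $\F$ is algebraically closed and the system is non-degenerate. Put
\[
V=\F^{m+p},\qquad c=(m-1)(p-1).
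\]
A \emph{line} in $X$ is a pencil $L=\{x: S_-\subset x\subset S_+\}$ with $\dim S_\pm=m\pm1$. The lines form a flag variety $\LL$. We use the following standard facts.
\begin{enumerate}
\item[(a)] The Picard group of $X$ is generated by $\OO(1)$, and $K_X=\OO(-m-p)$. A non-zero effective divisor meets every line. A closed subset of codimension at least two misses a general line.
\item[(b)] The varieties $X$, $\LL$ and $\PP^k$ are simply connected. By purity of the branch locus, they remain so when a closed subset of codimension at least two is removed~\cite[Exp.~X, XI]{sga1}.
\item[(c)] The tangent bundle is globally generated, with $T_xX=\Hom(x,V/x)$. Under the trace pairing,
\[
T_x^*X=\{\alpha\in\End V:\ \im\alpha\subset x\subset\ker\alpha\}.
\]
In particular $\Omega_X^1$ is a subbundle of $\End V\otimes\OO_X$.
\end{enumerate}
The map $\hc$ is the projection of the Pl\"ucker embedding from a linear space $\Lambda$ disjoint from $X$. So it maps every line isomorphically onto a line, and its degree over its image divides $\deg X=d$.

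\subsection{Separability}

\begin{lemma}\label{sep}
The map $\hc$ is separable over its image if the characteristic is zero or does not divide $d$, and also if $\min\{m,p\}=2$.
\end{lemma}

\begin{proof}
The first assertion holds because the degree divides $d$. For the second we may assume $X=\Grass(2,V)$, by duality. The embedded tangent space at $x$ is $\PP(x\wedge V)$, and its points have rank at most four. Let $Z\subset\Lambda$ be the set of bivectors of rank four.

For $z\in Z$ let $W_z\subset V$ be its four-dimensional support, and let $Q_z=\Grass(2,W_z)$, a smooth quadric of dimension four. We have $z\in\PP(x\wedge V)$ exactly when $x\in Q_z$ and $x\wedge z=0$. These $x$ form a hyperplane section of $Q_z$, in every characteristic. If $\hc$ is inseparable, then $\Lambda$ meets every tangent space, so $\dim Z\geq\dim X-3$.

On the other hand, let $x\in Q_z$ with $x\wedge z\neq0$. The line joining $x$ and $z$ meets $Q_z$ in a second point $x'\neq x$, and $\hc(x')=\hc(x)$. The pair $(x,x')$ determines $z$, as the only point of $\Lambda$ on that line. Since $\hc$ is finite, such pairs form a set of dimension at most $\dim X$. Hence $\dim Z+4\leq\dim X$, a contradiction.
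\end{proof}

\begin{remark}
In~\cite{gr09} separability is asserted for all non-degenerate systems of degree $mp$, on the ground that $\hc$ is an embedding followed by a linear map. That argument is not sufficient: the projection of a smooth conic from its nucleus in characteristic two has the same form and is inseparable. We do not know whether $\hc$ is always separable in the cases left open by Lemma~\ref{sep}.
\end{remark}

\subsection{Automorphisms which preserve the closed loop polynomial}

Over $\mathbb C$ the next lemma is contained in~\cite{hsz17}. We give a proof for all characteristics.

\begin{lemma}\label{aut}
The group $\Gamma$ of automorphisms $\gamma$ of $X$ with $\hc\gamma=\hc$ is $\{1,\sigma\}$ if the system is symmetric, and is trivial otherwise.
\end{lemma}

\begin{proof}
Since $\hc$ is injective on lines, $x$ and $\gamma x$ are never distinct points of one line. By Chow's theorem~\cite{ch49}, either $\gamma\in\mathrm{PGL}(V)$, or $m=p$ and $\gamma x=x^\perp$ for a non-degenerate bilinear form $\beta$.

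Let $1\neq\gamma\in\mathrm{PGL}(V)$. There is an invariant complete flag such that $\gamma$ is not scalar on $V_{m+1}/V_{m-1}$. Indeed, one can put two distinct eigenvalues in positions $m$ and $m+1$. If there is only one eigenvalue, one can interleave the Jordan blocks so that two consecutive vectors of one block occupy these positions. Then $\gamma$ acts non-trivially on a line, so $\gamma\notin\Gamma$.

It follows that $|\Gamma|\leq2$. If $1\neq\gamma\in\Gamma$, then $\gamma^2=1$ forces $\beta^T=\pm\beta$. Suppose that $\beta$ is not alternating. Then it is symmetric and has an orthonormal basis $e_1,\dots,e_{2m}$. Let $U$ be spanned by the vectors $e_{2i-1}+\sqrt{-1}\,e_{2i}$ with $i<m$. The points $x=U+\F e_{2m-1}$ and $x^\perp=U+\F e_{2m}$ are distinct and lie on a line, which is impossible.

So $\beta$ is symplectic. The polynomial $\hc(x)$ vanishes at $s$ exactly when $x\cap U_s\neq0$. This Schubert divisor is therefore preserved by $\gamma$, which gives $U_s^\perp=U_s$. Thus the system is symmetric. The converse was noted in the introduction.
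\end{proof}

\subsection{Factorizations of the pole placement map}

\begin{proposition}\label{factor}
Suppose that $\hc$ is separable over its image and that $\hc=g\circ f$, where $f:X\to Y$ is a finite surjective morphism onto a normal variety. Then at least one of the following holds.
\begin{enumerate}
\item The map $g$ is an isomorphism onto a linear subspace $\PP^{mp}\subset\PP^n$.
\item The map $f$ is \'etale in codimension one, and it is either an isomorphism or the quotient map $X\to X/\sigma$ of a symmetric system.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $L=\{S_-\subset x\subset S_+\}$ be a general line. By (a), $f(L)$ lies in the smooth locus $Y^\circ$ of $Y$. Fix $x\in L$ at which $d\hc$ is injective, and put $y=f(x)$. Then $f$ is \'etale at $x$ and $dg$ is injective at $y$. We identify $T_yY$ with $T_xX$.

Put $u=f|_L$. The maps
\[
T_X|_L\longrightarrow u^*T_Y\longrightarrow \hc^*T_{\PP^n}|_L=\OO(2)\oplus\OO(1)^{n-1}
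\]
are injective at $x$, and the first is bijective there. So $u^*T_Y$ has no negative summand, and $u^*T_Y/T_L$ is a subsheaf of $\OO(1)^{n-1}$. Hence
\begin{equation}\label{split}
u^*T_Y\cong\OO(2)\oplus\OO(1)^a\oplus\OO^b,\qquad a+b=mp-1,
\end{equation}
where $a$ and $b$ do not depend on the general line $L$.

\medskip\noindent\emph{The case $b=0$.}
The injection $\OO(1)^{mp-1}\to\OO(1)^{n-1}$ is given by a constant matrix. So $dg$ is injective along $f(L)$, and the embedded tangent space of the image is constant along $L$. A rational function on $X$ that is constant on general lines is constant, by (a). Thus this tangent space is a fixed $\PP^{mp}$, which must equal $g(Y)$. The finite map $g:Y\to\PP^{mp}$ is \'etale along $f(L)$. By (a) it is \'etale in codimension one, and by (b) it is an isomorphism.

\medskip\noindent\emph{The case $b>0$.}
We will prove that $b=c$. Since $H^1(u^*T_Y(-1))=0$, the scheme of morphisms $L\to Y^\circ$ sending $x$ to $y$ is smooth at $u$, with tangent space $H^0(u^*T_Y(-x))$; see~\cite[II.1]{ko96}. Let $u_t$ range over a small neighbourhood of $u=u_0$. Each $g\circ u_t$ has degree one, and $u_t^*T_Y$ has no negative summand. So \eqref{split} holds for $u_t$, with the same $a$ and $b$. The spaces
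\[
E_t=H^0(L,u_t^*\Omega^1_Y)
\]
therefore form a vector bundle of rank $b$. Evaluation at $x$ embeds each of them in $T_x^*X=\Hom(V/x,x)$. Let $\tau_t\in\Hom(x,V/x)$ be the image under $du_t$ of a fixed non-zero vector of $T_xL$. We claim that
\begin{equation}\label{zero}
\alpha\tau_t=0\quad\text{and}\quad\tau_t\alpha=0\qquad\text{for all }\alpha\in E_t .
\end{equation}

To see this, let $C_t$ be the irreducible component of $f^{-1}(u_t(L))$ through $x$. It is a complete curve, smooth at $x$, with tangent vector $\tau_t$. An element of $E_t$ pulls back to a section of $\Omega^1_X|_{C_t}$. By (c) this section is a constant matrix $\alpha$, and $\im\alpha\subset x'\subset\ker\alpha$ for every $x'\in C_t$. A tangent vector to the Grassmannian of such subspaces kills $\im\alpha$ and takes values in $\ker\alpha/x$. This proves \eqref{zero}. For $t=0$ we have $C_0=L$, so the same argument gives
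\[
E_0\subset\Hom(V/S_+,S_-).
\]

Now differentiate at $t=0$. The derivatives $w$ of $\tau_t$ are the first derivatives at $x$ of the sections of $u^*T_Y$ that vanish at $x$. They fill out the fiber of $\OO(2)\oplus\OO(1)^a$, which is the annihilator $E_0^\perp\subset T_xX$. Extend $\alpha\in E_0$ to a local section of the bundle $(E_t)$, and let $\alpha'$ be its derivative in the same direction. From \eqref{zero},
\[
\alpha'\tau_0+\alpha w=0,\qquad \tau_0\alpha'+w\alpha=0 .
\]
The map $\tau_0$ has kernel $S_-$ and image $S_+/x$. So the map $\bar w:S_-\to V/S_+$ induced by $w$ satisfies
\[
\alpha\bar w=0,\qquad \bar w\alpha=0 .
\]
As $w$ ranges over $E_0^\perp$, the map $\bar w$ ranges over the whole annihilator of $E_0$ in $\Hom(S_-,V/S_+)$. For $M\in\End S_-$ and $M'\in\End(V/S_+)$ we get $\tr(M\alpha\bar w)=\tr(\alpha M'\bar w)=0$. Hence $M\alpha$ and $\alpha M'$ belong to $E_0$. Thus $E_0$ is a non-zero sub-bimodule of $\Hom(V/S_+,S_-)$. This bimodule is simple, so $b=c$.

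It follows that
\[
\deg u^*T_Y=2+(mp-1-c)=m+p=\deg T_X|_L .
\]
So $f$ is \'etale along $L$, and by (a) it is \'etale in codimension one. Remove from $Y$ the image of the non-\'etale locus. What remains of $f$ is a finite \'etale cover with simply connected total space, by (b), and so it is Galois. Its group acts on $X$, which is the normalization of $Y$ in $\F(X)$, and preserves $\hc$. Lemma~\ref{aut} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main1}]
The assertion on separability is Lemma~\ref{sep}. Under the hypothesis of part~1, the image of $\hc$ is not a linear space. Apply Proposition~\ref{factor} to its normalization. For part~2, apply the proposition to the normalization of $\PP^n$ in an intermediate field.

It remains to prove that the Galois group is not solvable when $m+p\geq6$. By what we have just shown, it acts primitively on a set of size $\delta$, where $\delta=d$, or $\delta=d/2$ in the symmetric case. By Bertrand's postulate there is a prime $\ell$ with $\max\{n/2,\,m+p-1\}<\ell\leq n$. By \eqref{hook} it divides $\delta$ exactly once. Moreover $\delta>n$. For $\min\{m,p\}=2$ and for $m=p=3$ this is immediate from \eqref{hook}; otherwise $\delta\geq2^{c-1}>n$ by Lemma~\ref{arith} below. So $\delta$ is not a prime power, whereas a solvable primitive group has prime power degree.
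\end{proof}

\section{A proof of Theorem~\ref{main2}}\label{sec:3}

We now assume that $n=mp$, that $m+p\geq6$, and that the characteristic is zero or a prime $q>n$. Since $d$ divides $n!$, the map $\hc$ is separable. Its Galois group $\GG$ acts faithfully and transitively on a set $\Omega=\GG/\HH$ of size $d$. For a finite $\GG$-set $S$, we write $\fpr(g,S)$ for the proportion of points of $S$ fixed by $g$.

\subsection{Ramification along a line}

The ramification divisor $R$ of $\hc$ has class $\OO(n+1-m-p)=\OO(c)$.

\begin{lemma}\label{tame}
Along every prime divisor, $\hc$ is tamely ramified with separable residue extension.
\end{lemma}

\begin{proof}
We may assume that the characteristic is $q>n$. Let $E$ be a component of $R$, of class $\OO(r)$ and with ramification index $e$. Then $r\leq c<q$. The product $\deg(E\to\hc(E))\cdot\deg\hc(E)=rd$ is prime to $q$, so the residue extension is separable. The multiplicity of $E$ in $R$ is at least $e-1$, so $e\leq c+1<q$.
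\end{proof}

The next lemma is related to the Bertini theorems of Debarre~\cite{de96}.

\begin{lemma}\label{disc}
Let $\pi:X'\to X$ be a finite separable morphism of degree $j$, with $X'$ irreducible and normal. If its discriminant divisor $\Delta$ has class $\OO(r)$, then $r\geq2(j-1)$.
\end{lemma}

\begin{proof}
The reflexive sheaf $\pi_*\OO_{X'}$ is locally free outside a closed set of codimension at least three. Let $\LL^\circ\subset\LL$ consist of the lines that miss this set and are not contained in $\Delta$. Let $\Sigma\subset X\times\LL$ be the incidence variety. It is a $\PP^1$-bundle over $\LL$ and a $\PP^{m-1}\times\PP^{p-1}$-bundle over $X$.

The complement of $\LL^\circ$ has codimension at least two. For the first condition this is a dimension count. For the second, suppose that all lines of a prime divisor of $\LL$ lie in $\Delta$. The preimage of that divisor in $\Sigma$ is then also the preimage of a component of $\Delta$. This component misses a general line, contrary to (a).

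The variety $\Sigma\times_XX'$ is irreducible. Over $\LL^\circ$ it is flat and proper. Its fibers $\pi^{-1}(L)$ are finite, flat and generically \'etale over $L$, hence reduced. So its Stein factorization over $\LL^\circ$ is a connected \'etale cover~\cite[7.8.10]{ega3}, which is trivial by (b). Thus $\pi^{-1}(L)$ is connected and reduced for $L\in\LL^\circ$.

The bundle $\pi_*\OO_{X'}|_L$ has rank $j$ and degree $-r/2$, and its space of sections has dimension one. By Riemann--Roch, $j-r/2\leq1$.
\end{proof}

Let $B_1,B_2,\dots$ be the components of the branch divisor of $\hc$, and choose an inertia group $I_i\subset\GG$ for each. We call the elements of these groups \emph{inertia elements}.

\begin{proposition}\label{ineq}
Let $\Omega'\to\Omega$ be a map of transitive $\GG$-sets with fibers of size $j\geq2$. Then there is an inertia element $g\neq1$ with
\begin{equation}\label{key}
\fpr(g,\Omega)-\fpr(g,\Omega')\ \geq\ \frac{2(j-1)}{jc}\,\bigl(1-\fpr(g,\Omega)\bigr).
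\end{equation}
\end{proposition}

\begin{proof}
For a transitive $\GG$-set $S$, let $X_S\to\PP^n$ be the corresponding normal cover, and put
\[
\rho(S)=\sum_i\frac{\deg B_i}{|I_i|}\sum_{g\in I_i}\bigl(1-\fpr(g,S)\bigr).
\]
By Lemma~\ref{tame}, the push-forward to $\PP^n$ of the ramification divisor of $X_S$ contains $B_i$ with multiplicity $|S|-|I_i\backslash S|$. By Burnside's lemma its degree is $|S|\rho(S)$. For $S=\Omega$ this gives $\rho(\Omega)=c$.

The ramification divisor of $X_{\Omega'}$ pushes forward to $jR+\Delta$ on $X$, where $\Delta$ is the discriminant of $X_{\Omega'}\to X$. If $\Delta$ has class $\OO(r)$, then $\rho(\Omega')=c+r/j$. Lemma~\ref{disc} gives
\[
\rho(\Omega')-\rho(\Omega)\geq\frac{2(j-1)}{j}=\frac{2(j-1)}{jc}\,\rho(\Omega).
\]
This is a positively weighted sum of the inequalities \eqref{key} over the inertia elements $g\neq1$. So at least one of them holds.
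\end{proof}

\subsection{The prime factors of Schubert's number}

In this subsection and the next, asymptotic notation refers to $n\to\infty$ and is uniform in $m,p\geq2$.

\begin{lemma}\label{arith}
The number $d$ divides $n!$ and has the following properties.
\begin{enumerate}
\item For $n>6$, every prime in $(2n/3,n]$ divides $d$ exactly once.
\item Every prime power dividing $d$ is at most $n^{\sqrt n}$.
\item We have $2^c\leq d\leq n^{n/2}$. Moreover $c\geq n/4$ and $d/2^c\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry assume $p\leq m$, so that $p\leq\sqrt n$. The factors in the denominator of \eqref{hook} are at most $m+p-1\leq n/2+1$. This gives part~1.

The denominator consists of $p$ runs of $m$ consecutive integers. For a prime power $t$, at least $p\lfloor m/t\rfloor>\lfloor n/t\rfloor-p$ of these integers are divisible by $t$. So a prime $\ell$ has exponent at most $p\log_\ell n$ in $d$. This gives part~2.

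The number $d$ counts the standard Young tableaux of shape $p\times m$, so $d\leq p^n$. Fill the $m+p-1$ antidiagonals one after another, each in an arbitrary order. If their lengths are $l_i$, this shows that
\[
d\geq\prod_i l_i!\geq\prod_i2^{l_i-1}=2^c .
\]
For $p\geq3$ there are $m+p-5$ lengths $l_i\geq3$, and each improves the bound by a factor of at least $3/2$. For $p=2$, the number $d$ is the $m$-th Catalan number and $c=m-1$. In both cases $d/2^c\to\infty$. The bound $c\geq n/4$ is clear.
\end{proof}

The following lemma uses the method of Goldfeld~\cite{go69}.

\begin{lemma}\label{order}
Fix $\kappa>0$. If $n$ is large and $2\leq r\leq n^\kappa$, then there is a prime $\ell\in(2n/3,n]$, not dividing $r$, modulo which $r$ has order at least $n^{0.55}$.
\end{lemma}

\begin{proof}
Let $\mathcal P$ be the set of primes in $(2n/3,n]$. Then $\sum_{\ell\in\mathcal P}\log(\ell-1)\sim n/3$. Expand each logarithm over the prime powers $t$ dividing $\ell-1$.

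By the Bombieri--Vinogradov theorem, for a suitable constant $\nu$ the terms with $t\leq\sqrt n/\log^\nu n$ contribute $(1/2+o(1))n/3$. By the Brun--Titchmarsh inequality, the remaining $t\leq n^{0.55}$ contribute at most $(2\cdot0.05/0.45+o(1))n/3$. See~\cite[Theorems 6.6 and 17.1]{ik04} for both results. The $t>n^{0.55}$ that are not prime contribute $o(n)$. Since $1/2+2/9<1$, there are $\gg n/\log n$ primes $\ell\in\mathcal P$ for which $\ell-1$ has a prime factor larger than $n^{0.55}$.

For such an $\ell$ not dividing $r$, the order of $r$ is either larger than $n^{0.55}$ or smaller than $n^{0.45}$. The number $r\prod_{i<n^{0.45}}(r^i-1)$ has only $O(n^{0.9})$ prime factors in $\mathcal P$. So the first alternative occurs.
\end{proof}

\subsection{The primitive group}

If the system is not symmetric, put $\bar\Omega=\Omega$. If it is symmetric, let $\bar\Omega$ be the set of pairs $\{\omega,\sigma\omega\}$. Let $\bar\GG$ be the group induced on $\bar\Omega$, and put $\delta=|\bar\Omega|$. By Theorem~\ref{main1}, $\bar\GG$ is primitive.

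In the symmetric case $X\to X/\sigma$ is \'etale in codimension one, by Proposition~\ref{factor}. So in both cases
\begin{equation}\label{same}
\text{an inertia element fixes $\omega\in\Omega$ if and only if it fixes its image $\bar\omega\in\bar\Omega$.}
\end{equation}
In particular the element $g$ of Proposition~\ref{ineq} acts non-trivially on $\bar\Omega$. Note also that the image of $\HH$ has index at most two in the stabilizer in $\bar\GG$ of the corresponding point $\bar\omega$.

We use four results on finite primitive groups.
\begin{enumerate}
\item[(G1)] A primitive group whose degree is neither a prime nor a proper power is almost simple, or has degree $|T|$ for a non-abelian simple group $T$. This follows from the O'Nan--Scott theorem~\cite{lps88}.
\item[(G2)] A primitive subgroup of $S_k$ not containing $A_k$ has order less than $4^k$~\cite{ps80}.
\item[(G3)] In an almost simple primitive group of Lie type over the field with $r$ elements, every non-identity element has fixed point ratio $O(r^{-1/2})$. This follows from~\cite[Theorem~1]{ls91}, including its exceptional cases.
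\item[(G4)] An almost simple primitive classical group of degree $\delta$ has order $\delta^{O(1)}$, unless the action is a subspace action~\cite[Theorem~1.3]{ls99}.
\end{enumerate}
The implied constants are absolute. The subspace actions are those on an orbit of subspaces, or of pairs of subspaces of complementary dimensions, of the natural module. Here a symplectic group in characteristic two may be regarded as an orthogonal group. The orders of the stabilizers~\cite[\S4.1]{kl90} show that the degree of a subspace action has the form
\begin{equation}\label{cyc}
2^i\,r^h\prod_t\Phi_t(r)^{a_t},\qquad |i|\leq2,\quad h,a_t\geq0,
\end{equation}
where $\Phi_t$ is the $t$-th cyclotomic polynomial.

\begin{proposition}\label{alt}
If $n$ is sufficiently large, then $\bar\GG$ contains $A_\delta$.
\end{proposition}

\begin{proof}
Suppose not. By Lemma~\ref{arith}, $\delta$ is neither a prime nor a proper power. By (G1) there is a non-abelian simple group $T$ such that $\delta=|T|$, or such that $\bar\GG$ is almost simple with socle $T$. In both cases $\delta$ divides $|T|$. For large $n$ the group $T$ is therefore not sporadic. If $T=A_k$, then $k$ is at least the largest prime not exceeding $n$, so
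\begin{equation}\label{klarge}
k\geq(1-o(1))n .
\end{equation}

\medskip\noindent\emph{Case 1: $\delta=|T|$, or $T=A_k$ and the point stabilizer is primitive on $\{1,\dots,k\}$.}
If $T=A_k$, then $\delta\geq k!/(2\cdot4^k)$ by (G2). With \eqref{klarge} this contradicts $\delta\leq n^{n/2}$. If $T$ is of Lie type, a Sylow subgroup in the defining characteristic has order at least $|T|^{1/3}\geq2^{(c-1)/3}$. This contradicts part~2 of Lemma~\ref{arith}.

\medskip\noindent\emph{Case 2: $\bar\GG$ is almost simple of Lie type over the field with $r$ elements.}
By Lemma~\ref{aut} the cover $\hc$ is not Galois, so $\HH\neq1$. Apply Proposition~\ref{ineq} to the regular $\GG$-set. Together with \eqref{same}, it gives a non-identity element of $\bar\GG$ with fixed point ratio at least $1/(c+1)$. By (G3), $r=O(n^2)$.

Let $\ell$ be the prime given by Lemma~\ref{order}. It divides $\delta$, hence $|T|$. The order formulas for the groups of Lie type now show that $T$ is classical, of dimension at least $n^{0.55}/2$. So $\log|T|\gg n^{1.1}$, whereas $\log\delta\leq n\log n$. By (G4) the action is a subspace action.

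By \eqref{cyc}, $\ell$ divides some $\Phi_t(r)$ with $a_t\geq1$. The order of $r$ modulo $\ell$ divides $t$, so $t\geq n^{0.55}$. Put
\[
\Psi=\Phi_t(r)/\gcd(\Phi_t(r),t).
\]
All prime factors of $\Psi$ are congruent to $1$ modulo $t$, and $\Psi$ divides $\delta$, hence $n!$. A prime $1+it$ has exponent at most $n/(it)$ in $n!$. Therefore
\[
\log\Psi\leq\sum_{1\leq i\leq n/t}\frac{n}{it}\log n=O(n^{0.45}\log^2n).
\]
On the other hand,
\[
\Phi_t(r)\geq r^{\varphi(t)}\prod_{i\geq1}(1-r^{-i})\geq2^{\varphi(t)-2},
\]
so $\log\Psi\gg t/\log\log t$. This is a contradiction.

\medskip\noindent\emph{Case 3: $T=A_k$, and $\bar\Omega$ is the set of $j$-subsets of $\{1,\dots,k\}$ with $2\leq j\leq k/2$.}
The stabilizer of a subset $J$ induces $S_j$ on $J$. So $\HH$ is transitive on its subset $J$, unless $j=2$ and $\HH$ fixes an element. That would give an intermediate field of degree $k<\delta$, which Theorem~\ref{main1} excludes. Hence the pairs $(\omega,v)$, with $v$ in the subset $\bar\omega$, form a transitive $\GG$-set $\Omega'$.

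Let $g$ satisfy \eqref{key} for this $\Omega'$, and put
\[
M=\#\{(J,v):\ gJ=J,\ v\in J,\ gv\neq v\},\qquad U=\#\{J:\ gJ\neq J\}>0 .
\]
By \eqref{same}, inequality \eqref{key} reads $cM\geq2(j-1)U$.

Take a pair $(J,v)$ counted by $M$ and an element $v'\notin J$. The set $J'=(J\setminus\{v\})\cup\{v'\}$ contains $gv$ but not $v$, so $gJ'\neq J'$. The pair $(J',v')$ determines $J_0=J\setminus\{v\}$. It then determines $v$, as the only element of $gJ_0\setminus J_0$. Thus $(k-j)M\leq jU$, and so
\[
2(j-1)(k-j)\leq cj .
\]
Since $j\leq k-j$, we get $1\leq j-1\leq c/2$. Consequently
\[
k\leq j+\frac c2+\frac{c}{2(j-1)}\leq c+2 .
\]
Then $d\leq2\cdot2^k\leq2^{c+3}$, contrary to part~3 of Lemma~\ref{arith}.

\medskip\noindent\emph{Case 4: $T=A_k$, and $\bar\Omega$ is the set of partitions of $\{1,\dots,k\}$ into $b$ blocks of size $a$, with $a,b\geq2$.}
Here $\delta=k!/(a!^b\,b!)$. A prime in $(k/2,k]$ divides $\delta$, so $k<2n$. A prime $\ell\in(a,2a]$ has exponent at least
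\[
\lfloor k/\ell\rfloor-\lfloor b/\ell\rfloor\geq\frac{k}{4a}-1
\]
in $\delta$. By \eqref{klarge} and part~2 of Lemma~\ref{arith}, it follows that $a\geq n^{1/3}$.

The group $\HH$ induces at least $A_b$ on the blocks of its partition. If it is not transitive on them, then $b=2$ and the system is symmetric. In that event $\Omega$ itself is the set of $k/2$-subsets, and the computation of Case~3 applies to $\Omega$ and gives the same contradiction. So we may assume that the pairs $(\omega,J)$, with $J$ a block of $\bar\omega$, form a transitive $\GG$-set $\Omega'$. Let $g$ satisfy \eqref{key} for it.

By \eqref{same}, the left side of \eqref{key} is the probability that $g$ preserves a random partition and moves a random block $J$ of it. Suppose $b\geq3$. Given $J$ with $gJ\neq J$, the block containing a chosen element of $gJ\setminus J$ has $\binom{k-a-1}{a-1}\geq2^{a-1}$ equally likely values, and it must equal $gJ$. Suppose $b=2$. Then $gJ$ must be the complement of $J$, which holds for at most $2^a$ of the $\binom{2a}{a}$ choices of $J$. In both cases the left side of \eqref{key} is at most $(2a+1)2^{-a}$.

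The normal closure of $g$ in $\bar\GG$ is transitive, and it is generated by at most $\log_2k!\leq k^2$ conjugates of $g$. Their supports cover $\bar\Omega$, so $1-\fpr(g,\bar\Omega)\geq k^{-2}$. Now \eqref{key} gives $2^a\leq(2a+1)ck^2=O(n^4)$, contrary to $a\geq n^{1/3}$.

\medskip
For $k>6$, the point stabilizer of a primitive group with socle $A_k$ is primitive, intransitive or imprimitive on $\{1,\dots,k\}$. Apart from the natural action, which we excluded at the start, these possibilities are Cases 1, 3 and~4. So all cases have been covered.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main2}]
Part~1 is Proposition~\ref{alt}. In the symmetric case $\GG\subset S_2\wr S_\delta$, and its image in $S_\delta$ contains $A_\delta$. The kernel $\mathcal K=\GG\cap S_2^\delta$ is an $A_\delta$-submodule of the binary permutation module. So either it contains all vectors of even weight, or it is central of order at most two.

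Suppose the latter. The last term $\GG_1$ of the derived series of $\GG$ is then $A_\delta$ or its perfect double cover. The stabilizer in $\GG_1$ of a pair is $A_{\delta-1}$ or its perfect double cover, so it fixes both points of the pair. Hence the normal subgroup $\GG_1$ has two orbits on $\Omega$. They give an intermediate field of degree two over $\F(\PP^n)$, contrary to Theorem~\ref{main1}.

So $\mathcal K$ contains the vectors of even weight. Modulo these, $\GG$ is a subgroup of $S_2\times S_\delta$ whose projection contains the perfect group $A_\delta$. It therefore contains $1\times A_\delta$, which proves part~2.
\end{proof}

\subsection{Non-degenerate systems over finite fields}

\begin{proof}[Proof of Theorem~\ref{main3}]
Put $Q=|\F|$ and $t_0=\lfloor d/2\rfloor-2$. Suppose first that the system is not symmetric, and let $\nu(\phi)$ be the number of $K\in\F^{m\times p}$ with $\chi(K)=\phi$.

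For $1\leq t\leq t_0$, consider the variety of $t$-tuples of distinct compensators with the same closed loop polynomial. It is quasi-finite over the $n$-dimensional space of monic polynomials. Its geometric components of dimension $n$ correspond to the orbits of $\GG$ on $t$-tuples of distinct points of $\Omega$. By Theorem~\ref{main2} there is exactly one such component, and it is therefore defined over $\F$. The variety is given by equations and inequations whose number and degrees are bounded in terms of $m$ and $p$. The Lang--Weil estimate~\cite{lw54} gives
\begin{equation}\label{mom}
Q^{-n}\sum_\phi\binom{\nu(\phi)}{t}=\frac{\lambda^t}{t!}+O(Q^{-1/2})
\end{equation}
with $\lambda=1$.

If the system is symmetric, then $\sigma$ is unique by Lemma~\ref{aut}, so it is defined over $\F$. Its fixed points account for only $O(Q^{n-1})$ polynomials. Let $\nu(\phi)$ now count the pairs $\{K,\sigma K\}$ with $K\in\F^{m\times p}$, $K\neq\sigma K$ and $\chi(K)=\phi$. By Theorem~\ref{main2}, $\GG$ is transitive on $t$-tuples of points taken from $t$ distinct pairs. A set of $t$ pairs gives $2^t\,t!$ such tuples. So \eqref{mom} holds with $\lambda=1/2$.

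In either case, apply the Bonferroni inequalities to \eqref{mom}. Up to $O(Q^{-1/2})$, the proportion of $\phi$ with $\nu(\phi)=0$ lies between the partial sums of $\sum_t(-\lambda)^t/t!$ ending at $t_0-1$ and at $t_0$. The number $e^{-\lambda}$ lies between the same two sums, and they differ by at most $1/t_0!$.
\end{proof}

\end{document}
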